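\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cS}{\mathcal S}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\down}{\rightsquigarrow}
\newcommand{\eps}{\varepsilon}

\title{Central Limit Theorems for Averaged Q-Learning\\ under Adaptive Exploration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Known central limit theorems for asynchronous averaged Q-learning require every state--action pair to be visited with positive frequency. This paper treats agents that choose actions from their own history and whose exploration may vanish. We describe an exploration rule by an exponent $\kappa$: among $n$ visits to a pair, the rule may advance or postpone about $n^\kappa$ at will. For stepsizes of order $n^{-\beta}$, the central limit theorem and its functional version hold for all such rules if and only if $\kappa<\min\{2-1/\beta,\,(3\beta-1)/2\}$. The averaged iterate is then asymptotically equivalent to the model-based estimator. For $\eps$-greedy exploration, every $\beta\in(1/2,1)$ is admissible. For the family of upper confidence bound rules, some of which take only logarithmically many suboptimal actions, the admissible range is exactly $\beta>3/4$.
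\end{abstract}

\section{Introduction}

Q-learning \cite{WD} is the basic model-free algorithm of reinforcement learning, and much of its appeal is that it can be run online. The agent may act on its current estimates in any way, and the estimates converge as long as every state--action pair is tried infinitely often \cite{WD,Tsi}. This covers decaying $\eps$-greedy rules \cite{SJLS} and upper confidence bound (UCB) rules \cite{ACF,KS}, under which the fraction of suboptimal actions tends to zero.

The distributional theory is much narrower. Q-learning is a stochastic approximation (SA) scheme, and Polyak--Ruppert averaging with stepsizes of order $n^{-\beta}$, $\beta\in(1/2,1)$, is the standard way to make such a scheme efficient \cite{PJ}. Functional central limit theorems (FCLTs) are known for synchronous Q-learning \cite{Li} and for asynchronous Q-learning with a constant stepsize \cite{ZX}. Liu \cite{Liu25} proved a central limit theorem (CLT) and an FCLT for asynchronous averaged Q-learning with decaying stepsizes, with Wasserstein rate $K^{-1/6}$ after $K$ samples at $\beta=2/3$. See \cite{RSUN} for another metric, and \cite{Liu26} for the sharp rate $K^{-1/4}$ at $\beta=3/4$. These asynchronous results assume a fixed behavior policy whose smallest visitation probability $\rho$ is positive. General SA theory lets the sampling chain depend on the iterate \cite{Fort,BCDKM}, but it needs nonsingular limiting mean dynamics, which here again means $\rho>0$. An agent with $\rho>0$ takes a positive fraction of suboptimal actions forever. The existing theory therefore excludes agents that learn to act optimally.

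For sample means, adaptive sampling is well understood. A CLT holds once the sample sizes are asymptotically deterministic, which is the stability condition of Lai and Wei \cite{LW}. UCB is stable in multi-armed bandits \cite{KZ21,KZ24}. One might expect stability to suffice for averaged Q-learning too, but it does not. The target of each update contains other iterates, whose errors have order $n^{-\beta/2}\gg n^{-1/2}$. These errors must cancel in the average, and a rule that reacts to them can prevent the cancellation by changing only the \emph{times} of the visits.

In this work we determine how much freedom in timing averaged Q-learning can tolerate. Below the threshold we prove a CLT and an FCLT without any Markov, mixing or positive-frequency assumption, with each pair normalized by its own visit count. At and above the threshold we show that the CLT can fail. We then analyze the two standard exploration rules. Decaying $\eps$-greedy exploration leaves the classical stepsize range intact. UCB exploration shrinks it to $\beta>3/4$, which excludes both of the exponents recommended for a fixed behavior policy. To our knowledge, these are the first CLTs for averaged Q-learning with vanishing exploration.

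\section{Preliminaries}

Consider a Markov decision process (MDP) with a finite state space $\cS$, a finite set of actions at each state, and discount factor $\gamma\in(0,1)$. Let $\cZ$ be the set of state--action pairs. At time $k$ the agent is at $s_k$ and picks $a_k$ by an arbitrary history-dependent, possibly randomized, \emph{exploration rule}. Let $z_k=(s_k,a_k)$, and let $\cF_k$ be the history up to and including this choice. Given $\cF_k$, the reward $r_k\in[0,1]$ and the next state $s_{k+1}$ have a joint law that depends only on $z_k$. We write $P(s'|z)$ for the transition probabilities, $\mathcal T$ for the Bellman optimality operator, and $Q^*,V^*$ for the optimal value functions.

\begin{assumption}\label{a1}
Every state $s$ has a unique optimal action $\pi^*(s)$.
\end{assumption}

This is the gap condition of \cite{RSUN}, and it plays the role of the margin condition in \cite{Li,Liu25}. Define matrices indexed by $\cZ$ by
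\[
P^*(z,(s',a'))=P(s'|z)\,\one\{a'=\pi^*(s')\},\qquad G=(I-\gamma P^*)^{-1}.
\]
We call $y$ \emph{downstream} of $z$, written $z\down y$, if $G(z,y)>0$. This includes $y=z$. The noise at the fixed point is $\xi_k=r_k+\gamma V^*(s_{k+1})-Q^*(z_k)$, and $\sigma^2(z)$ is its variance given $z_k=z$.

Let $\one_k(z)=\one\{z_k=z\}$, $N_k(z)=\sum_{j<k}\one_j(z)$ and $N_k(s)=\sum_aN_k(s,a)$. Fix stepsizes $\alpha_n=\alpha(n+b)^{-\beta}\le1$ for $n\ge1$, with $\alpha>0$, $b\ge0$ and $\beta\in(1/2,1)$. Starting from $Q_0\in[0,(1-\gamma)^{-1}]^{\cZ}$, Q-learning changes only the visited entry:
\begin{equation}\label{update}
Q_{k+1}(z_k)=Q_k(z_k)+\hat\alpha_k\big(r_k+\gamma V_k(s_{k+1})-Q_k(z_k)\big),\qquad \hat\alpha_k=\alpha_{N_k(z_k)+1},
\end{equation}
where $V_k(s)=\max_aQ_k(s,a)$. The error is $\Delta_k=Q_k-Q^*$, and the averaged iterate is
\[
\bar Q_K(z)=\frac1{N_K(z)}\sum_{k<K}\one_k(z)Q_k(z).
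\]
Thus both the stepsize and the average follow each pair's own visit count. A global clock would not work here, since a pair visited at geometrically spaced times would receive summable stepsizes. For comparison, $\hat Q_K$ denotes the model-based estimator, which is the optimal Q-function of the empirical MDP formed from the first $K$ transitions (see, e.g., \cite{ZDL}).

Statements using $O(\cdot)$, $o(\cdot)$ and $\sim$ hold almost surely, and their constants may be random. We write $X_k=O(N_k^{\theta+})$ if $X_k=O((N_k\vee1)^{\theta+\delta})$ for every $\delta>0$. The predictable quadratic variation of a martingale $M$ is $\langle M\rangle$.

\begin{assumption}[$\kappa$-regular exploration, $0\le\kappa<1$]\label{a2}\leavevmode
\begin{enumerate}
\item[(i)] For each $z$ there are deterministic numbers $n_k(z)\to\infty$ with $N_k(z)\sim n_k(z)$.
\item[(ii)] Whenever $z\down y$, there is a decomposition
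\begin{equation}\label{regular}
N_k(z)=\sum_{j<k}w_j\one_j(y)+M_k+e_k,\qquad e_k=O(N_k(z)^{\kappa+}).
\end{equation}
Here $w_j\ge0$ is adapted, almost surely bounded and eventually monotone, and $M$ is a square-integrable martingale with $M_0=0$ and $\langle M\rangle_k=O(N_k(z))$.
\end{enumerate}
\end{assumption}

Part (i) is stability, and it allows arbitrarily slow and unequal rates. Part (ii) says that the visits to $z$ are spread smoothly among the visits to $y$, apart from an unpredictable fluctuation $M_k$ and a discrepancy $e_k$. The discrepancy may depend on the iterates in any way. For $y=z$ we take $w=1$ and $M=e=0$. By Lemma~\ref{mart} and part (i),
\begin{equation}\label{ratio}
\sum_{j<k}w_j\one_j(y)\sim N_k(z),\qquad \frac{N_k(z)}{N_k(y)}\to w(z,y):=\lim_jw_j,
\end{equation}
and this limit is deterministic, possibly zero.

\section{Main Results}

We first give the exact condition on $(\beta,\kappa)$ for the CLT and apply it to $\eps$-greedy and UCB exploration. We then outline the proof and state the functional version.

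\subsection{Central Limit Theorem}

Let $\Gamma(z,y)=G(z,y)\sqrt{w(z,y)}\,\sigma(y)$ if $z\down y$, and $\Gamma(z,y)=0$ otherwise. Define
\[
\kappa^*(\beta)=\min\Big\{2-\frac1\beta,\ \frac{3\beta-1}2\Big\}.
\]
The first expression is the smaller one when $\beta<2/3$. Note that $0<\kappa^*(\beta)<\beta$.

\begin{theorem}\label{clt}\leavevmode
\begin{enumerate}
\item[(a)] Let $\kappa<\kappa^*(\beta)$. Under Assumptions~\ref{a1} and~\ref{a2},
\begin{equation}\label{limit}
\Big(\sqrt{N_K(z)}\,\big(\bar Q_K(z)-Q^*(z)\big)\Big)_{z\in\cZ}\ \Rightarrow\ \mathcal N(0,\Gamma\Gamma^\top),
\end{equation}
and $\sqrt{N_K(z)}\,(\bar Q_K(z)-\hat Q_K(z))\to0$ in probability for every $z$.
\item[(b)] Let $\kappa\ge\kappa^*(\beta)$. There are an MDP with one state and two actions and an exploration rule, satisfying Assumptions~\ref{a1} and~\ref{a2}, such that with $Q_0=Q^*$ some pair $z$ has $\sqrt{N_K(z)}\,(\bar Q_K(z)-Q^*(z))\to+\infty$ almost surely.
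\end{enumerate}
\end{theorem}

The limiting variance at $z$ comes only from downstream pairs that are visited at the same order as $z$. For a fixed behavior policy with diagonal visitation matrix $D$, the matrix $D^{-1/2}\Gamma\Gamma^\top D^{-1/2}$ is the covariance found in \cite{Liu25}. The proof shows that $\hat Q_K$ has the limit in \eqref{limit} for every $\kappa<1$. The failure in (b) is therefore caused by the algorithm, since the same data give a centered Gaussian limit for $\hat Q_K$.

\subsection{Standard Exploration Rules}

The \emph{$\eps$-greedy rule} draws $a_k$ from a fixed policy $\pi_b$ of full support with probability $\eps_k$, and otherwise maximizes $Q_k(s_k,\cdot)$. The sequence $\eps_k\in(0,1]$ is deterministic and nonincreasing. A \emph{UCB rule} takes an untried action if there is one, and otherwise maximizes
\[
Q_k(s_k,a)+\sqrt{f(N_k(s_k))/N_k(s_k,a)}.
\]
Here $f(n)=c\log n$ as in \cite{ACF,KS}, or $f(n)=cn^\eta$ with $0<\eta<1$, a polynomial bonus of the kind studied in \cite{SXX}. We take $c>0$ and $f(0)=0$. The bonus affects only the choice of action and does not enter \eqref{update}.

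Call an MDP \emph{admissible} if it satisfies Assumption~\ref{a1}, every state can be reached from every other by some actions, and $\pi^*$ has a single recurrent class.

\begin{theorem}\label{rules}\leavevmode
\begin{enumerate}
\item[(a)] On an admissible MDP, suppose that the $\eps$-greedy rule almost surely visits every pair infinitely often. This holds if $\sum_k\eps_k^{|\cS|}=\infty$. Then the rule is $0$-regular, so \eqref{limit} holds for every $\beta\in(1/2,1)$.
\item[(b)] On an admissible MDP, every UCB rule is $(1-\beta/2)$-regular and takes $O(f(K))$ suboptimal actions in $K$ steps. Hence \eqref{limit} holds for every $\beta\in(3/4,1)$.
\item[(c)] For every $\beta\in(1/2,3/4]$, \eqref{limit} fails for some admissible MDP and some UCB rule with $Q_0=Q^*$. More precisely, for one pair $z$, the sequence $\sqrt{N_K(z)}\,(\bar Q_K(z)-Q^*(z))$
\begin{itemize}
\item has a Gaussian limit with positive mean if $\beta=3/4$ and $f(n)=c\log n$;
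\item tends to $+\infty$ almost surely if $2/3<\beta<3/4$ and $f(n)=c\log n$;
\item is not tight if $\beta\le2/3$ and $f(n)=n^\eta$ with $\beta<\eta<\beta/(2-2\beta)$.
\end{itemize}
\end{enumerate}
\end{theorem}

So ordinary Q-learning can take only $O(\log K)$ suboptimal actions and still match the model-based estimator at every pair. The threshold $3/4$ arises because UCB sets the \emph{cumulative} count of an action according to its \emph{current} estimate. An error of size $n^{-\beta/2}$ then moves $n^{1-\beta/2}$ visits. For $2/3<\beta\le3/4$ we show that this gives $\bar Q_K$ a bias of order $n^{1-2\beta}$, and we compute its constant. The bias under a fixed behavior policy has the smaller order $n^{-\beta}$ \cite{Liu26}.

\subsection{Proof Sketch of Theorem \ref{clt}}

Fix a pair $z$ that has been visited $n$ times.

\paragraph{Step 1: Bounding the Last Iterate} The greedy policy equals $\pi^*$ after a finite time. From then on only downstream pairs influence $z$. An induction over the communicating classes of $P^*$ gives $\Delta_k(y)=O(N_k(y)^{-\beta/2+})$ for every $y$.

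\paragraph{Step 2: Summing the Updates with Weights} For each downstream $y$, we sum the updates of $y$ with the weights $w_k$ in \eqref{regular}. This is the summation argument of \cite{PJ}, with weights chosen so that the visits to $y$ imitate the visits to $z$.

\paragraph{Step 3: Changing the Clock} We replace weighted sums over visits to $y$ by sums over visits to $z$. The main error is $\sum_k\Delta_k(u)(e_{k+1}-e_k)$ for downstream pairs $u$. If $u$ has $n^r$ visits, summation by parts bounds this error by $n^{\kappa+r(1-3\beta/2)}$. The whole replacement also costs at most $n^{1-r\beta/2}$, which is negligible for $r>1/\beta$. The endpoints $r=1$ and $r=1/\beta$ give the two terms in $\kappa^*(\beta)$.

\paragraph{Step 4: Solving the Linear System} On the common clock, the sums satisfy a linear system with matrix $I-\gamma P^*$, driven by independent random walks. This gives part (a). For part (b), the rule visits $z$ early when a downstream estimate is too high, and late otherwise.

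\subsection{Functional Central Limit Theorem}

Let $\tau_i(z)$ be the time of the $i$-th visit to $z$. For $\zeta\in[0,1]$, define
\[
\Phi_K^z(\zeta)=\frac1{\sqrt{N_K(z)}}\sum_{i\le\zeta N_K(z)}\Delta_{\tau_i(z)}(z).
\]

\begin{theorem}\label{fclt}
In the setting of Theorem~\ref{clt}(a), $(\Phi_K^z)_{z\in\cZ}$ converges weakly in the Skorokhod space to $\Gamma\mathbf B$, where $\mathbf B$ is a standard Brownian motion in $\mathbb R^{\cZ}$.
\end{theorem}

If $(\Gamma\Gamma^\top)(z,z)>0$, it follows that $\Phi_K^z(1)\big/\big(\int_0^1(\Phi_K^z(\zeta)-\zeta\Phi_K^z(1))^2d\zeta\big)^{1/2}$ has a limit law free of unknown parameters. The random-scaling confidence intervals of \cite{LLSS,Li} are therefore asymptotically exact when computed along the visits to $z$. They require no knowledge of the rates $n_K(z)$.

\section{Conclusion}

We proved a CLT and an FCLT for averaged Q-learning under adaptive and vanishing exploration, and found the exact trade-off between the stepsize and the freedom of the exploration rule. The classical range $\beta>1/2$ remains valid for $\eps$-greedy exploration, while UCB rules require $\beta>3/4$. Our results are asymptotic, and finite-sample rates remain open. For $\beta\le2/3$ our UCB counterexample uses a polynomial bonus. We expect the logarithmic bonus to fail there too, but have not proved it.

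\appendix

\section{Proof of Theorem \ref{clt}}

Let $h_k=(\mathcal TQ_k-Q_k)(z_k)$ and $\tilde\xi_k=r_k+\gamma V_k(s_{k+1})-(\mathcal TQ_k)(z_k)$. The iterates stay in $[0,(1-\gamma)^{-1}]^{\cZ}$, so both sequences are bounded. Moreover $\E[\tilde\xi_k|\cF_k]=0$ and
\begin{equation}\label{increment}
\Delta_{k+1}(y)-\Delta_k(y)=\one_k(y)\hat\alpha_k(h_k+\tilde\xi_k).
\end{equation}
Assumptions~\ref{a1} and~\ref{a2} are in force in this section. By \eqref{ratio} and Lemma~\ref{last}, $h_k=\gamma(P^*\Delta_k)(z_k)-\Delta_k(z_k)$ for all large $k$, and
\begin{equation}\label{small}
|\Delta_k(y)|+\one_k(y)|h_k|=O(N_k(y)^{-\beta/2+}).
\end{equation}
Fix $z$ and write $N_k=N_k(z)$. If $z\down y$, then $N_k=O(N_k(y))$, so \eqref{small} is also $O(N_k^{-\beta/2+})$. We begin with two lemmas, in which $w,M,e$ refer to \eqref{regular} for $(z,y)$.

\subsection{Proof of Lemma \ref{weighted}}

\begin{lemma}\label{weighted}
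For every $\kappa<1$ and $z\down y$,
\[
\sum_{k<K}w_k\one_k(y)\big[\Delta_k(y)-\gamma(P^*\Delta_k)(y)-\xi_k\big]=O(N_K^{\beta/2+}).
\]
\end{lemma}

\begin{proof}
Put $v_k=1/\alpha_{N_k(y)+1}$. By \eqref{increment}, the sum equals
\begin{equation}\label{twosums}
\sum_{k<K}w_k\one_k(y)(\tilde\xi_k-\xi_k)-\sum_{k<K}w_kv_k\big(\Delta_{k+1}(y)-\Delta_k(y)\big)+O(1).
\end{equation}
The difference $\tilde\xi_k-\xi_k$ is $\gamma(V_k-V^*)(s_{k+1})$ minus its conditional mean. At visits to $y$ its conditional variance is $O(N_k^{-\beta+})$. By \eqref{ratio} and Lemmas~\ref{mart} and~\ref{dyadic}, the first sum in \eqref{twosums} is $O(N_K^{(1-\beta)/2+})$, and $(1-\beta)/2<\beta/2$.

Fix $\theta\in(\beta/2,1)$ and let $U_k=(1+N_k(y))^\theta$. By \eqref{small}, $v_k|\Delta_k(y)|=O(U_k)$ and $(v_{k+1}-v_k)|\Delta_{k+1}(y)|=O(U_{k+1}-U_k)$. Summation by parts bounds the second sum in \eqref{twosums} by a constant times
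\[
1+w_KU_K+\sum_{k<K}|w_{k+1}-w_k|U_{k+1}+\sum_{k<K}w_k(U_{k+1}-U_k).
\]
If $w(z,y)>0$, then $N_K(y)=O(N_K)$, and this is $O(N_K^\theta)$ because $w$ has bounded variation. If $w(z,y)=0$, then $w$ is eventually nonincreasing, so the second and third terms add up to the last term plus $O(1)$. The last term is
\[
O\Big(\sum_{k<K}(1+N_k)^{\theta-1}w_k\one_k(y)\Big)=O(N_K^{\theta+})
\]
by \eqref{ratio} and Lemma~\ref{dyadic}. Letting $\theta\downarrow\beta/2$ finishes the proof.
\end{proof}

\subsection{Proof of Lemma \ref{clock}}

\begin{lemma}\label{clock}
Let $\kappa<\kappa^*(\beta)$. There is $\delta>0$ such that, whenever $z\down y$ and $z\down u$,
\[
\sum_{k<K}\Delta_k(u)\big[\one_k(z)-w_k\one_k(y)\big]=O(N_K^{1/2-\delta}).
\]
\end{lemma}

\begin{proof}
Write $d_k=\one_k(z)-w_k\one_k(y)=(M_{k+1}-M_k)+(e_{k+1}-e_k)$. Since $\kappa<\kappa^*(\beta)$, we can choose $r\in(1/\beta,2)$ so close to $1/\beta$ that
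\[
\omega:=\kappa+\max\{1-3\beta/2,\ r(1-3\beta/2)\}<1/2 .
\]
Let $\nu_k$ be the largest power of two not exceeding $N_k\vee1$, and call $\{k:\nu_k=n\}$ \emph{block $n$}. There are $O(\log N_K)$ blocks before time $K$. Let $\chi_k=\one\{N_k(u)\le\nu_k^r\}$. This sequence is adapted, and it changes value at most once inside each block.

\textbf{Times with $\chi_k=0$.} At these times $\Delta_k(u)=O(N_k^{-r\beta/2+})$. Since $\sum_{j<k}|d_j|=O(N_k)$, Lemma~\ref{dyadic} bounds their contribution by $O(N_K^{1-r\beta/2+})$.

\textbf{The martingale part.} Put $X_k=\chi_k\Delta_k(u)$. By Lemmas~\ref{mart} and~\ref{dyadic},
\[
\sum_{k<K}X_k(M_{k+1}-M_k)=O(N_K^{(1-\beta)/2+}).
\]

\textbf{The discrepancy.} Summation by parts gives
\begin{align*}
\sum_{k<K}X_k(e_{k+1}-e_k)={}&X_Ke_K-\sum_{k<K}e_{k+1}(\chi_{k+1}-\chi_k)\Delta_{k+1}(u)\\
&-\sum_{k<K}\chi_ke_{k+1}\big(\Delta_{k+1}(u)-\Delta_k(u)\big).
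\end{align*}
The first line has $O(\log N_K)$ nonzero terms. Each is $O(N_K^{\beta/2})$, because $\kappa<\beta$. For the second line, write $e_{k+1}=\tilde e_k-(M_{k+1}-M_k)$, where $\tilde e_k=e_k+d_k=O(N_k^{\kappa+})$ is $\cF_k$-measurable. By \eqref{increment}, the sum on that line is
\[
\underbrace{\sum_{k<K}\chi_k\one_k(u)\hat\alpha_k\tilde e_kh_k}_{\text{Term (1)}}
+\underbrace{\sum_{k<K}\chi_k\one_k(u)\hat\alpha_k\tilde e_k\tilde\xi_k}_{\text{Term (2)}}
-\underbrace{\sum_{k<K}\chi_k\one_k(u)\hat\alpha_k(h_k+\tilde\xi_k)(M_{k+1}-M_k)}_{\text{Term (3)}}.
\]
In block $n$, the visits to $u$ with $\chi_k=1$ have distinct visit numbers $m\in[c_0n,\,n^r+1]$, for a random $c_0>0$ that does not depend on $n$.
\begin{itemize}
\item By \eqref{small}, the block contributes $O(n^{\kappa+})\sum_mO(m^{-3\beta/2+})=O(n^{\omega+})$ to Term (1).
\item Term (2) is a martingale. The block adds $O(n^{2\kappa+})\sum_{m\ge c_0n}m^{-2\beta}=O(n^{2\kappa+1-2\beta+})$ to its predictable quadratic variation.
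\item By Cauchy--Schwarz and the second bound of Lemma~\ref{mart}, the block contributes $O(n^{1/2-\beta})\,O(n^{1/2+})=O(n^{1-\beta+})$ to Term (3).
\end{itemize}
Sum over the blocks and apply Lemma~\ref{mart} to Term (2). The total is $O(N_K^{\theta+})$ with
\[
\theta=\max\Big\{1-\frac{r\beta}2,\ \frac\beta2,\ \omega,\ \kappa+\frac12-\beta,\ 1-\beta\Big\}<\frac12.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{clt}(a)}

\begin{proof}
For $y$ downstream of $z$, let $S_K(y)=\sum_{k<K}\one_k(z)\Delta_k(y)$, and write $w^y_k$ for the weights of $(z,y)$. Lemmas~\ref{weighted} and~\ref{clock} give, for some $\delta>0$,
\[
S_K(y)-\gamma\sum_uP^*(y,u)S_K(u)=\sum_{k<K}w_k^y\one_k(y)\xi_k+O(N_K^{1/2-\delta}).
\]
The set of pairs downstream of $z$ is closed under $P^*$. Solving the system gives
\[
S_K(z)=\sum_{y:\,z\down y}G(z,y)\sum_{k<K}w_k^y\one_k(y)\xi_k+O(N_K^{1/2-\delta}).
\]
Next, $\sum_{k<K}(w_k^y-w(z,y))^2\one_k(y)=o(n_K(z))$. If $w(z,y)>0$, this holds because $N_K(y)=O(N_K)$. If $w(z,y)=0$, it follows from \eqref{ratio}. Let $T^y(m)$ be the sum of $\xi_k$ over the first $m$ visits to $y$. Lenglart's inequality now yields
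\begin{equation}\label{expansion}
\max_{k\le K}\Big|S_k(z)-\sum_{y:\,z\down y}G(z,y)\,w(z,y)\,T^y(N_k(y))\Big|=o_{\mathbb P}\big(n_K(z)^{1/2}\big).
\end{equation}
Since every pair is visited infinitely often, the outcomes at the successive visits to the different pairs form independent i.i.d.\ sequences, whatever the exploration rule is (see \cite{MP}). By Donsker's theorem, jointly in $y$,
\begin{equation}\label{donsker}
n_K(y)^{-1/2}\,T^y(\lfloor\zeta n_K(y)\rfloor)\ \Rightarrow\ \sigma(y)\mathbf B^y(\zeta),\qquad\zeta\in[0,2].
\end{equation}
Hence the variables $Z_K^y=T^y(N_K(y))/\sqrt{N_K(y)}$ converge jointly to independent $\mathcal N(0,\sigma^2(y))$ variables. By \eqref{expansion},
\begin{equation}\label{linear}
\sqrt{N_K}\,\big(\bar Q_K(z)-Q^*(z)\big)=\sum_{y:\,z\down y}G(z,y)\sqrt{w(z,y)}\,Z_K^y+o_{\mathbb P}(1),
\end{equation}
which proves \eqref{limit}.

The empirical MDP converges to the true one, so its optimal policy is $\pi^*$ for large $K$. Subtracting the two Bellman equations then gives
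\[
\hat Q_K(z)-Q^*(z)=\sum_y\hat G_K(z,y)\,\frac{T^y(N_K(y))}{N_K(y)},
\]
where $\hat G_K$ is the empirical version of $G$. We have $\hat G_K\to G$, and $\hat G_K(z,y)=0$ unless $z\down y$. So \eqref{linear} also holds for $\hat Q_K$, for any $\kappa<1$.
\end{proof}

\subsection{Proof of Theorem \ref{clt}(b)}\label{onestate}

\begin{proof}
\textbf{The MDP.} Take one state, $\gamma=1/2$, and two actions $u$ and $z$. Action $u$ pays $3/4\pm1/8$ with equal probabilities, and $z$ pays $0$. The gap is $g=3/4$. Starting from $Q^*$, induction gives $|\Delta_k(u)|\le1/4$ and $|\Delta_k(z)|\le1/8$, so $u$ is always greedy. Under any rule, the value $x_m$ of $\Delta(u)$ after $m$ visits to $u$ obeys
\[
x_m=(1-\alpha_m/2)x_{m-1}+\alpha_m\xi^{(m)},\qquad x_0=0,
\]
where the $\xi^{(m)}=\pm1/8$ are i.i.d.\ and symmetric. For a rule satisfying Assumption~\ref{a2}, Lemma~\ref{weighted} and the law of the iterated logarithm give
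\begin{equation}\label{transfer}
\sum_{k<K}\one_k(z)\Delta_k(z)=\frac12\sum_{k<K}\one_k(z)\Delta_k(u)+O(N_K(z)^{\beta/2+}),\qquad\sum_{j\le m}x_j=O\big(\sqrt{m\log\log m}\big).
\end{equation}

\textbf{The rule.} Set $(\iota,p)=(1,(3\beta-1)/2)$ if $\beta\ge2/3$, and $(\iota,p)=(0,2\beta-1)$ otherwise. In both cases $0<p<\beta$. Define $m_1=1$ and
\[
m_{i+1}=m_i+\lceil m_i^\beta\rceil,\qquad W(m)=\sum_{j\le m}j^{p-\beta}\log j,\qquad q_i=\lfloor W(m_{i+1})\rfloor-\lfloor W(m_i)\rfloor\sim m_i^p\log m_i.
\]
The rule plays $u$ repeatedly, and plays $z$ exactly $\iota$ times after each visit to $u$. For each $i$ it also inserts a burst of $q_i$ visits to $z$. The burst follows visit number $m_i$ to $u$ if $x_{m_i}>0$, and visit number $m_{i+1}$ otherwise.

With $m=N_k(u)$ we have $N_k(z)=\iota m+W(m)+O(m^p\log m)$ and $m\sim k/(1+\iota)$. Thus $N_k(z)$ has order $m$ if $\iota=1$, and order $m^\beta\log m$ if $\iota=0$. Assumption~\ref{a2} holds with $M=0$, $w_k=\iota+(m+1)^{p-\beta}\log(m+1)$ and exponent $\kappa^*(\beta)$, hence also with any larger exponent.

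\textbf{The bias.} Write $x_{m_{i+1}}=\lambda_ix_{m_i}+R_i$. Here $\lambda_i$ is deterministic and $\lambda_i\to e^{-\alpha/2}$, so $\sup_i\lambda_i<1$. The $R_i$ are independent weighted sums of symmetric signs, with variances of order $m_i^{-\beta}$. Let $\hat x_i$ be the value of $\Delta(u)$ during burst $i$. Then
\[
\E[\hat x_i\,|\,x_{m_i}]=\frac{1-\lambda_i}2|x_{m_i}|+\frac{1+\lambda_i}2x_{m_i},\qquad
\E\big[|x_{m_i}|\,\big|\,x_{m_{i-1}}\big]\ge\E|R_{i-1}|\ge c_1m_i^{-\beta/2},
\]
by symmetry and Khintchine's inequality.

In $\sum_{i:m_i\le m}q_i\hat x_i$, replace $\hat x_i$ and then $|x_{m_i}|$ by these conditional means. The two errors are martingales with predictable quadratic variation
\[
O\Big(\sum_{i:m_i\le m}q_i^2m_i^{-\beta}\Big)=O(m^{1+2p-2\beta+}).
\]
The linear sum $\sum_iq_i(1+\lambda_i)x_{m_i}$ is, up to $O(1)$, a combination of the $R_i$ with deterministic coefficients $O(1+q_i)$. Lemma~\ref{mart} for the martingales, and Hoeffding's inequality with Borel--Cantelli for the linear sum, show that all three are $O(m^{1/2+p-\beta+})$. Since $\beta<1$, these are of lower order than the remaining positive term. Therefore, for large $m$,
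\[
\sum_{i:m_i\le m}q_i\hat x_i\ge c_2\,m^{1+p-3\beta/2}\log m.
\]
At most two of these bursts are unfinished at time $K$, and they contribute $O(m^{p-\beta/2+})$. The lower bound has order $\sqrt m\log m$ if $\iota=1$, and order $m^{\beta/2}\log m$ if $\iota=0$. Its ratio to $\sqrt{N_K(z)}$ tends to infinity in both cases. It also dominates the contribution $\iota\sum_{j\le m}x_j$ of the other visits to $z$. Now \eqref{transfer} proves the claim.
\end{proof}

\section{Proof of Theorem \ref{rules}}

\subsection{Proof of Theorem \ref{rules}(a)}

\begin{proof}
From any state, a given pair can be visited using at most $|\cS|$ actions. So it is visited during $[k,k+|\cS|)$ with conditional probability at least a constant times $\eps_{k+|\cS|}^{|\cS|}$. The conditional Borel--Cantelli lemma gives the stated sufficient condition.

\textbf{Part (ii) of Assumption~\ref{a2}.} Let $P_\eps$ be the irreducible kernel on $\cZ$ induced by the policy $(1-\eps)\pi^*+\eps\pi_b$. By Lemma~\ref{last}, $\Delta_k\to0$. Since also $\hat\alpha_k\to0$, for all large $k$ the conditional law of $z_{k+1}$ is $P_{\eps_{k+1}}(z_k,\cdot)$.

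Fix $z\down y$ with $y\ne z$. Let $H_\eps(x)$ be the expected number of visits to $z$ before the first visit to $y$, for the chain $P_\eps$ started at $x$. In particular $H_\eps(y)=0$. This function solves the Poisson equation
\[
H_\eps-P_\eps H_\eps=\one_{\{z\}}-w_\eps\one_{\{y\}},\qquad w_\eps=(P_\eps H_\eps)(y)\ge0.
\]
A shortest $P^*$-path from $z$ to $y$ does not revisit $z$, and its probability under $P_\eps$ is bounded below uniformly in $\eps$. Hence $0\le H_\eps\le C$ for all $\eps\in(0,1]$. Both $H_\eps(x)$ and $w_\eps$ are rational functions of $\eps$. Along the monotone sequence $\eps_k$ they are therefore eventually monotone and of bounded variation.

Write $P_k,H_k,w_k$ for these objects at $\eps=\eps_{k+1}$, and define $M_{k+1}-M_k=H_k(z_{k+1})-\E[H_k(z_{k+1})|\cF_k]$. For large $k$,
\[
\one_k(z)-w_k\one_k(y)=H_k(z_k)-H_k(z_{k+1})+M_{k+1}-M_k.
\]
Summing gives \eqref{regular} with $e_k=O(1)$. Also, for large $k$,
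\[
\langle M\rangle_{k+1}-\langle M\rangle_k=\big(P_kH_k^2-H_k^2\big)(z_k)+\big(H_k^2-(P_kH_k)^2\big)(z_k).
\]
By the Poisson equation, the second term is at most $2C\one_k(z)$. The first terms sum to $O(1)-M'_K$, where $M'$ is defined like $M$ with $H_k^2$ in place of $H_k$. Since $\langle M'\rangle\le4C^2\langle M\rangle$, Lemma~\ref{mart} gives $\langle M\rangle_K\le2CN_K(z)+O(1+\langle M\rangle_K^{3/4})$. Thus $\langle M\rangle_K=O(N_K(z))$.

\textbf{Part (i) of Assumption~\ref{a2}.} A recurrent pair $y$ of $P^*$ is downstream of every $z$. Hence $N_k(z)\sim\sum_{j<k}w_j\one_j(y)$ with deterministic weights. Summing over $z$ shows that $N_k(y)/k$ tends to a deterministic $\mu>0$. The weights either have a positive limit, or eventually decrease to zero and have a divergent sum. In both cases summation by parts gives $N_k(z)\sim\mu\sum_{j<k}w_j$.
\end{proof}

\subsection{Proof of Theorem \ref{rules}(b)}

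\begin{proof}
Let $\kappa=1-\beta/2>1/2$. Suppose a state is visited infinitely often and one of its actions only finitely often. That action has a bonus of order $\sqrt f\to\infty$, while an action taken infinitely often has a bonus $o(\sqrt f)$. This is impossible because $Q_k$ is bounded. Since all states communicate, every pair is visited infinitely often, and $\Delta_k\to0$ by Lemma~\ref{last}.

\textbf{Counts at one state.} We compare indices, as in the bandit analyses \cite{KZ21,KZ24}. Fix a suboptimal pair $z=(s,a)$ with gap $g=V^*(s)-Q^*(z)$. Put $z^*=(s,\pi^*(s))$, $f_k=f(N_k(s))$, and
\[
\varphi_k(z)=\big(gf_k^{-1/2}+N_k(z^*)^{-1/2}\big)^{-2},\qquad E_k=1+\max_{j\le k}f_j\max_{a'}|\Delta_j(s,a')|=o(f_k).
\]
The sequence $\varphi_k(z)$ is nondecreasing and at most $f_k/g^2$. Let $\delta_k=(|\Delta_k(z)|+|\Delta_k(z^*)|)/g$. For large $k$, the definition of the rule gives
\[
z_k=z\ \Longrightarrow\ N_k(z)\le(1-\delta_k)^{-2}\varphi_k(z),\qquad
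z_k=z^*\ \Longrightarrow\ N_k(z)\ge(1+\delta_k)^{-2}\varphi_k(z).
\]
The first implication, used at the last visit to $z$, gives $N_k(z)\le\varphi_k(z)+O(E_k)=O(f_k)$. This proves the bound on suboptimal actions, and shows that $N_k(z^*)\sim N_k(s)$.

Let $j<k$ be the last visit to $z^*$, and let $J$ be the number of suboptimal actions taken at $s$ between times $j$ and $k$. The second implication gives $N_j(z)\ge\varphi_j(z)-O(E_k)$. Also $\varphi_k(z)/\varphi_j(z)\le1+O((J+1)/N_j(s))$, so $\varphi_k(z)-\varphi_j(z)=o(J+1)$. Summing $N_k(z)-N_j(z)$ over the suboptimal actions at $s$ yields $J\le o(J+1)+O(E_k)$. Hence $J=O(E_k)$, and
\begin{equation}\label{local}
N_k(z)=\varphi_k(z)+O(E_k)\sim f(N_k(s))/g^2.
\end{equation}

\textbf{Leading order of all counts.} The law of the iterated logarithm for the transitions out of each pair gives
\begin{equation}\label{flow}
N_k(s')=\sum_zN_k(z)P(s'|z)+O(N_k(s')^{1/2+}).
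\end{equation}
Let $\Pi$ be the transition matrix of $\pi^*$ on states, and let $\cS_0$ be its recurrent class. Let $\cS_j$ consist of the states that can be reached from $\cS_0$ with $j$ suboptimal actions and no fewer. At a state in $\cS_j$, give the optimal pair \emph{level} $j$ and the other pairs level $j+1$. Only pairs of level at least $j$ lead into $\cS_j$. Put $\ell_0=k$ and $\ell_{j+1}=f(\ell_j)$. We claim that a pair $z$ of level $j$ satisfies
\begin{equation}\label{levels}
N_k(z)\sim c_z\ell_j\quad\text{for a deterministic }c_z>0.
\end{equation}
By \eqref{local} and \eqref{flow}, $N_k(s)/k$ converges to the stationary law of $\Pi$, which settles $j=0$. Suppose the claim holds below level $j\ge1$. Then \eqref{local} proves it for the suboptimal pairs of level $j$. Let $T=\bigcup_{i\ge j}\cS_i$, and let $N_T$ be the row vector of the counts of these states. They are transient for $\Pi$, so $I-\Pi_{TT}$ is invertible. They are entered from outside $T$ only through suboptimal pairs of level $j$. Thus \eqref{flow} reads
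\[
N_T(I-\Pi_{TT})=\ell_jv+o(\ell_j+\|N_T\|)
\]
for a deterministic vector $v\ge0$. So $N_T/\ell_j\to v(I-\Pi_{TT})^{-1}$, which is positive on $\cS_j$ by the definition of $\cS_j$. This proves \eqref{levels}, and hence Assumption~\ref{a2}(i).

Levels do not increase downstream, so the rate bound of Lemma~\ref{last} now applies. It gives $E_k=O(f_k^{\kappa+})$ in \eqref{local}.

\textbf{Smooth approximations.} An \emph{L-function} is a function of $k$ built from $k$ and constants by arithmetic operations, $\exp$ and $\log$. This class is closed under differentiation, and each of its members is eventually monotone \cite{Hardy}. We claim that there are deterministic L-functions $\bar n_z$ with
\begin{equation}\label{smooth}
N_k(z)=\bar n_z(k)+O(N_k(z)^{\kappa+}).
\end{equation}
We use two ways of computing counts from other counts.
\begin{itemize}
\item For $j\ge1$, solve \eqref{flow} on $\cS_j$. This expresses the optimal counts of level $j$ as linear functions of the suboptimal counts of level $j$ and of counts of higher level, with error $O(\ell_j^{1/2+})$. For $j=0$, add the equation $\sum_zN_k(z)=k$ to obtain a linear function of $k$ and the higher counts.
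\item The formula for $\varphi_k$ expresses the suboptimal counts of level $j+1$ through $N_k(s)$ and $N_k(z^*)$, with error $O(\ell_{j+1}^{\kappa+})$. It enlarges relative errors in its arguments by at most a constant factor.
\end{itemize}
Suppose we have L-function approximations with error $O(\ell_j^{\kappa+})+O(\ell_jk^{-p})$ at each level $j$. By \eqref{levels}, this holds with $p=0$. Recompute the approximations by these two formulas in the order $j=0,1,\dots$, always inserting the newest ones available. The old approximations used at stage $j$ have level above $j$, so they introduce an error $O(\ell_{j+1}^{\kappa+})+O(\ell_{j+1}k^{-p})$ into quantities of order $\ell_j$. A relative error $O(\ell_j^{\kappa-1+})$ passes to level $j+1$ as an absolute error $O(\ell_{j+1}^{\kappa+})$.

If $f$ is logarithmic, then $\ell_{j+1}=O(\ell_j^\kappa)$, and one pass proves \eqref{smooth}. If $f$ is a power, then $\ell_{j+1}=O(\ell_jk^{-p_0})$ for a fixed $p_0>0$. Each pass then replaces $p$ by $p+p_0$, and finitely many passes prove \eqref{smooth}.

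\textbf{Regularity.} Let $z\down y$, and define $\psi=\bar n_z\circ\bar n_y^{-1}$ on a half-line. Its derivative $(\bar n_z'/\bar n_y')\circ\bar n_y^{-1}$ is eventually positive and monotone. It has a finite limit because $\bar n_z=O(\bar n_y)$. It follows that $\psi'(m)=O(\psi(m)/m)$. By \eqref{smooth},
\[
N_k(z)-\psi(N_k(y))=O(N_k(z)^{\kappa+})+N_k(z)\,O(N_k(y)^{\kappa-1+})=O(N_k(z)^{\kappa+}).
\]
So \eqref{regular} holds with $M=0$ and $w_k=\psi(N_k(y)+1)-\psi(N_k(y))$, where we set $w_k=0$ until $N_k(y)$ exceeds a large constant. Finally, $1-\beta/2<\kappa^*(\beta)$ when $\beta>3/4$.
\end{proof}

\subsection{Proof of Theorem \ref{rules}(c) for $2/3<\beta\le3/4$}

\begin{proof}
\textbf{The MDP.} Take two states and $\gamma=1/2$. At state $0$, one action stays there and pays $1$. Two other actions, $z^1$ and $z^2$, pay $3/4$ and $1/4$ and lead to state $1$. The only action $u$ at state $1$ pays a Bernoulli$(1/2)$ reward and returns to $0$. This MDP is admissible. Staying is optimal, the gaps are $g_1=1/2$ and $g_2=1$, and $\sigma^2:=\sigma^2(u)=1/4$. Starting from $Q^*$, we always have $|\Delta_k(u)|\le1/2$ and $|\Delta_k(z^i)|\le1/4$, so $V_k(0)=V^*(0)$.

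Index time by the number $j$ of completed trips to state $1$. Let $x_j$ and $y_j^i$ be the errors at $u$ and $z^i$, and let $n_j^i$ be the count of $z^i$. Let $I_j^i$ indicate that the next trip uses $z^i$. Then
\[
x_{j+1}=x_j+\alpha_{j+1}(\xi^{(j+1)}-x_j),\qquad y^i_{j+1}=y_j^i+I_j^i\alpha_{n_j^i+1}(\gamma x_j-y_j^i),
\]
where the $\xi^{(j)}=\pm1/2$ are i.i.d.\ and symmetric. Both $I_j^i$ and $y^i_{j+1}$ are determined before $\xi^{(j+1)}$ is drawn. By \eqref{local} and Lemma~\ref{last},
\[
x_j,\ y_j^i=O(j^{-\beta/2+}),\qquad n_j^i=\theta_ij+O(j^{\kappa+}),\qquad(\theta_1,\theta_2)=(4/5,1/5),
\]
where $\kappa=1-\beta/2<\beta$. The number of trips by time $K$ is $n\sim5c\log K$.

\textbf{The discrepancy.} Let $L=c\log N_k(0)$ and $L_i=n^i_j(g_i-y^i_j)^2$. Each use of $z^i$ increases $L_i$ by $g_i^2+o(1)$, because $j\cdot j^{-3\beta/2}$ is a negative power of $j$. For large $k$, action $z^i$ is used only if $L\ge L_i$, so $L_i\le L+O(1)$.

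The bonus for staying is $O(k^{-1/2+})$ and $n^i_j=O(\log k)$. So the agent stays only if $L\le L_i+o(1)$ for both $i$. Since the last stay, $L$ has grown by $o(1)$ and $L_i$ has not decreased. Hence $L_i=L+O(1)$ at all times. Expanding $n_j^1/(n_j^1+n_j^2)$ to first order gives
\begin{equation}\label{disc}
e_j:=n_j^1-\theta_1j=2\theta_1\theta_2\,j\,\big(y_j^1/g_1-y_j^2/g_2\big)+O(j^{1-\beta+}).
\end{equation}

\textbf{Two quadratic sums.} Below, sums run over $1\le j<n$, and $\simeq$ means equality up to $o(n^{2-2\beta})$. Multiply the increments of $x_j^2$ by $j$ and sum. Summation by parts shows that the result is $O(n^{1-\beta+})$. Its martingale part is $O(n^{3(1-\beta)/2+})$ by Lemma~\ref{mart}. The drift terms therefore give
\[
\sum j\alpha_jx_j^2\simeq\frac{\sigma^2}2\sum j\alpha_j^2\simeq\frac{\sigma^2\alpha^2}{4(1-\beta)}\,n^{2-2\beta}.
\]
Apply the same argument to $x_jy_j^i$, using $\alpha_{n_j^i+1}=\theta_i^{-\beta}\alpha_j(1+O(j^{-\beta/2+}))$. This gives
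\[
\sum j\alpha_jx_jy_j^i\simeq\theta_i^{-\beta}\sum I_j^iF_j,\qquad F_j=j\alpha_j(\gamma x_j^2-x_jy_j^i).
\]
We may replace $I_j^i$ by $\theta_i$ here. Indeed, $I_j^i-\theta_i=\pm(e_{j+1}-e_j)$ and $F_j=O(j^{1-2\beta+})$. Also $F_{j+1}-F_j$ is $O(j^{1-3\beta+})$ plus $\xi^{(j+1)}$ times a predictable factor that is $O(j^{1-5\beta/2+})$. Since $e_{j+1}$ is predictable too, summation by parts and Lemma~\ref{mart} bound the error by
\[
O(n^{\kappa+1-2\beta+})+O(n^{\kappa+2-3\beta+})+O(n^{\kappa+3/2-5\beta/2+}).
\]
This is $o(n^{2-2\beta})$ because $\kappa<\beta$. With $\lambda_i=\theta_i^{1-\beta}$, we conclude that
\begin{equation}\label{cross}
\sum j\alpha_jx_jy_j^i\simeq\frac{\gamma\lambda_i}{1+\lambda_i}\cdot\frac{\sigma^2\alpha^2}{4(1-\beta)}\,n^{2-2\beta}.
\end{equation}

\textbf{The bias.} Since $\beta/2<1/2\le2-2\beta$, Lemma~\ref{weighted} applied at $z^1$ and at $u$ gives
\[
\sum I_j^1y_j^1\simeq\gamma\sum I_j^1x_j\simeq\gamma\theta_1\sum\xi^{(j)}+\gamma\sum x_j(e_{j+1}-e_j).
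\]
Sum the last term by parts. The boundary term is $O(n^{1-\beta+})$ and the martingale term is $O(n^{3(1-\beta)/2+})$. What remains is $\sum x_j(e_{j+1}-e_j)\simeq\sum\alpha_jx_je_j$. Inserting \eqref{disc} and \eqref{cross} yields
\[
N_K(z^1)\big(\bar Q_K(z^1)-Q^*(z^1)\big)=\frac25\sum\xi^{(j)}+(B+o(1))\,n^{2-2\beta},
\]
where
\[
B=\frac{\alpha^2}{200(1-\beta)}\Big(\frac{2\lambda_1}{1+\lambda_1}-\frac{\lambda_2}{1+\lambda_2}\Big).
\]
We have $B>0$ because $\lambda_1>\lambda_2$. Divide by $\sqrt{N_K(z^1)}\sim\sqrt{4n/5}$. For $\beta<3/4$ the result tends to $+\infty$ almost surely. For $\beta=3/4$, Anscombe's theorem gives the limit $\mathcal N(\sqrt5B/2,\,1/20)$.
\end{proof}

\subsection{Proof of Theorem \ref{rules}(c) for $1/2<\beta\le2/3$}

\begin{proof}
We use the MDP and notation of Section~\ref{onestate}, with the UCB rule $f(n)=n^\eta$. The interval for $\eta$ is nonempty and lies in $(0,1)$. Below, $\delta>0$ is a small constant. By \eqref{local} and Lemma~\ref{last},
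\[
N_k(z)=g^{-2}k^\eta(1+O(k^{-\delta})),\qquad\Delta_k(u)=O(k^{-\beta/2+}).
\]
The error $\Delta_k(z)$ is a weighted average of $0$ and past values of $\Delta(u)/2$. The first half of the visits to $z$ carries total weight smaller than every power of $1/k$. So $\Delta_k(z)=O(k^{-\beta/2+})$ as well. Define
\[
t_k=\Delta_k(z)-g+\sqrt{k^\eta/N_k(z)}-\sqrt{k^\eta/N_k(u)}.
\]
The rule plays $z$ only if $\Delta_k(u)\le t_k$, and plays $u$ only if $\Delta_k(u)\ge t_k$. Since $\eta(1-\beta)<\beta/2$, an update changes $\Delta_k(z)$ by $O(k^{-\eta-\delta})$. Hence
\begin{equation}\label{steps}
t_{k+1}-t_k=\Big(\frac{g\eta}{2k}\one_k(u)-\frac{g^3}{2k^\eta}\one_k(z)\Big)\big(1+O(k^{-\delta})\big).
\end{equation}
So $t_k$ eventually rises only when it is at most $\Delta_k(u)$, and falls only when it is at least $\Delta_k(u)$. Both actions occur during $[k/2,k)$ for large $k$. Looking at their last occurrences gives $t_k=O(k^{-\beta/2+})$.

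Summation by parts gives $\sum_{k<K}k^\eta(t_{k+1}^2-t_k^2)=O(K^{\eta-\beta+})$, and \eqref{steps} gives $\sum_{k<K}k^\eta(t_{k+1}-t_k)^2=O(\log K)$. Thus $\sum_{k<K}k^\eta t_k(t_{k+1}-t_k)=O(K^{\eta-\beta+})$. Inserting \eqref{steps} once more,
\begin{equation}\label{balance}
\sum_{k<K}\one_k(z)\Delta_k(u)\le\sum_{k<K}\one_k(z)t_k+O(1)=\frac\eta{g^2}\sum_{k<K}\one_k(u)N_k(u)^{\eta-1}t_k+o(K^{\eta-\beta/2}),
\end{equation}
where the sums involving $t_k$ start once both actions have been tried.

Fix $\epsilon\in(0,1)$ and put $l_m=\lceil\epsilon m^\beta\rceil$. Consider the visit to $u$ at which $N_k(u)=m$, for large $m$. There $t_k\le x_m$. Applying the same bound $l_m$ visits earlier and using \eqref{steps} gives $t_k\le x_{m-l_m}+l_m/m$. Hence
\[
t_k\le Y_m:=\min\{x_m,x_{m-l_m}\}+l_m/m.
\]
We have $\E x_m=0$ and $\E x_m^2=O(m^{-\beta})$. By symmetry and Khintchine's inequality, $\E|x_m-x_{m-l_m}|\ge c_3\sqrt\epsilon\,m^{-\beta/2}$ for large $m$, with $c_3$ independent of $\epsilon$. Since $\beta\le2/3$, we also have $l_m/m\le2\epsilon m^{-\beta/2}$ for large $m$. For small $\epsilon$ it follows that $\E Y_m\le-c_4m^{-\beta/2}$ for all $m\ge m_0$, and that $\E Y_m^2=O(m^{-\beta})$.

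Therefore $\Sigma_K=\sum_{m_0\le m\le K}m^{\eta-1}Y_m$ has mean at most $-c_5K^{\eta-\beta/2}$ and second moment $O(K^{2\eta-\beta})$. By the Paley--Zygmund inequality, $\Sigma_K\le-c_5K^{\eta-\beta/2}/2$ with probability bounded away from zero. Since $N_K(u)=K-O(K^\eta)$, the right side of \eqref{balance} is at most $\eta g^{-2}\Sigma_K+o(K^{\eta-\beta/2})$. By \eqref{transfer}, with probability bounded away from zero,
\[
\sqrt{N_K(z)}\,\big(\bar Q_K(z)-Q^*(z)\big)\le-c_6K^{(\eta-\beta)/2}.
\]
Since $\eta>\beta$, the sequence is not tight.
\end{proof}

\section{Proof of Theorem \ref{fclt}}

\begin{proof}
Fix $z$, and let $k(\zeta)\le K$ be the first time at which $N_k(z)=\lfloor\zeta N_K(z)\rfloor$. Then $\Phi_K^z(\zeta)=S_{k(\zeta)}(z)/\sqrt{N_K(z)}$. If $w(z,y)>0$, then \eqref{ratio} gives
\[
\max_{k\le K}|N_k(y)-N_k(z)/w(z,y)|=o(n_K(y)).
\]
So $N_{k(\zeta)}(y)/n_K(y)\to\zeta$ uniformly in $\zeta$. The limits in \eqref{donsker} are continuous. Hence \eqref{expansion} gives, uniformly in $\zeta$,
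\[
\Phi_K^z(\zeta)=\sum_{y:\,z\down y}G(z,y)\sqrt{w(z,y)}\;\frac{T^y(\lfloor\zeta n_K(y)\rfloor)}{\sqrt{n_K(y)}}+o_{\mathbb P}(1).
\]
The same random walks appear for every $z$, so \eqref{donsker} yields the joint convergence.
\end{proof}

\section{Supporting Lemmas}

Lemma~\ref{mart} is a standard martingale strong law, and Lemma~\ref{dyadic} is an elementary summation bound. Lemma~\ref{last} controls the last iterate. It refines the noise-subtraction argument of \cite{Tsi} so that each pair converges at the rate of its own count.

\begin{lemma}\label{mart}
Let $M_k=\sum_{j<k}D_j$ be adapted, with $\E[D_j^2|\cF_j]<\infty$ and $\E[D_j|\cF_j]=0$. For every $\delta>0$,
\[
M_k=O\big((1+\langle M\rangle_k)^{(1+\delta)/2}\big),\qquad\sum_{j<k}D_j^2=O\big((1+\langle M\rangle_k)^{1+\delta}\big).
\]
\end{lemma}

\begin{proof}
The sequence $A_j=(1+\langle M\rangle_{j+1})^{(1+\delta)/2}$ is adapted and nondecreasing, and $\sum_j\E[D_j^2|\cF_j]/A_j^2\le1/\delta$. Hence $\sum_jD_j^2/A_j^2$ is integrable and $\sum_jD_j/A_j$ is an $L^2$-bounded martingale. Both series converge almost surely, and summation by parts gives the bounds.
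\end{proof}

\begin{lemma}\label{dyadic}
Let $N_k\to\infty$ be a visit count and let $0\le q\le1$. If $A_k\ge0$ is nondecreasing with $A_k=O(N_k)$, and $X_k=O(N_k^{-q+})$, then $\sum_{k<K}|X_k|(A_{k+1}-A_k)=O(N_K^{1-q+})$.
\end{lemma}

\begin{proof}
The times with $n\le N_k<2n$ contribute $O(n^{1-q+})$. Sum over the powers of two $n\le N_K$.
\end{proof}

\begin{lemma}\label{last}
Suppose that Assumption~\ref{a1} holds and every pair is visited infinitely often. Then $\Delta_k\to0$, and $\mathcal TQ_k-Q_k=\gamma P^*\Delta_k-\Delta_k$ for all large $k$. If in addition $N_k(z)/N_k(y)$ has a finite limit whenever $z\down y$, then $\Delta_k(z)=O(N_k(z)^{-\beta/2+})$ for every $z$.
\end{lemma}

\begin{proof}
Discounted Q-learning with bounded rewards converges almost surely under any adapted sampling if the stepsizes of each pair have an infinite sum and a finite sum of squares \cite{Tsi}. So $\Delta_k\to0$, the greedy policy is eventually $\pi^*$, and the identity follows.

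Define $W_0=0$ and $W_{k+1}(z)=W_k(z)+\one_k(z)\hat\alpha_k(\tilde\xi_k-W_k(z))$. After $n$ visits to $z$, $W(z)$ is a sum of bounded martingale differences with weights $\alpha_i\prod_{i<j\le n}(1-\alpha_j)$. These weights sum to at most one. Each is $O(\alpha_n)$, as one sees by treating $i\ge n/2$ and $i<n/2$ separately. Azuma's inequality and Borel--Cantelli give $W_k(z)=O(N_k(z)^{-\beta/2+})$. By \eqref{increment}, for large $k$ the difference $R_k=\Delta_k-W_k$ obeys
\[
R_{k+1}(z_k)=(1-\hat\alpha_k)R_k(z_k)+\hat\alpha_k\gamma(P^*\Delta_k)(z_k).
\]

Fix $\theta\in(0,\beta/2)$. We argue by induction over the communicating classes of $P^*$, starting with the closed ones. Let $\mathcal C$ be a class, let $z\in\mathcal C$, and assume the bound for all downstream pairs outside $\mathcal C$. Ratios of counts within $\mathcal C$ have positive finite limits. Hence, for $y\in\mathcal C$,
\[
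|\gamma(P^*\Delta_k)(y)|\le\gamma\max_{u\in\mathcal C}|R_k(u)|+O(N_k(z)^{-\theta}).
\]
Choose $\lambda\in(1,1/\gamma)$. Let $k_i$ be the first time with $N_k(z)\ge\lambda^i$, and let $D_i=\sup_{k\ge k_i}\max_{u\in\mathcal C}|R_k(u)|$. Between $k_i$ and $k_{i+1}$, every count in $\mathcal C$ grows by a factor tending to $\lambda$. Since $\beta<1$, the product of the factors $1-\hat\alpha_k$ applied to each pair during this period tends to zero. Unrolling the recursion from time $k_i$ gives
\[
D_{i+1}\le(\gamma+o(1))D_i+O(\lambda^{-i\theta}).
\]
Since $\gamma\lambda^\theta<1$, we obtain $D_i=O(\lambda^{-i\theta})$. Thus $\Delta_k(y)=O(N_k(y)^{-\theta})$ on $\mathcal C$, which completes the induction.
\end{proof}

\end{document}
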